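# A Credit-Based Approach to Impartial Influence Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The seeds of a viral marketing campaign are rewarded, and they are chosen from data that users partly control: each user decides whom to follow, and hence who is credited for its actions. A selection mechanism is *impartial* if no user can change its own probability of becoming a seed by changing the credit it gives.

We give a randomized polynomial-time impartial mechanism that selects at most $k$ of $n$ users and approximates the optimal spread within a factor $2^{O(\sqrt{\log(n/k)})}$ in expectation. It works for every network and every $k$, under the credit distribution, independent cascade and linear threshold models.

We also prove a lower bound of $2^{\Omega(\sqrt{\log(n/k)})}$. It holds for all impartial mechanisms on logs in which users may repeat an action exponentially often. In the original credit distribution model, it holds for all impartial mechanisms that, like ours, are continuous functions of the distribution of backward walks.

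## 1. INTRODUCTION

Influence maximization, as formulated by Kempe *et al.* [12], asks for $k$ users whose activation yields the largest expected spread. Goyal *et al.* [10] argued that these users should be chosen from data. In their *credit distribution* (CD) model, a user who performs an action gives credit to the neighbors who performed it earlier, and these pass the credit on. The best seeds are those that jointly collect the most credit.

Seeds receive free samples or discounts, so the users who supply the data have a stake in the outcome. Suppose that $v$ has a large audience and is the only follower of $u$. Then $u$ collects everything that $v$ does and a little more, so the greedy algorithm prefers $u$. If $v$ unfollows $u$, it prefers $v$. The algorithm thus rewards users for removing the links it needs to see.

*Can we choose seeds of large spread so that no user gains by misreporting who influenced it?* Choosing $k$ users at random removes the incentive, but can lose a factor $n/k$. For multi-step influence, the published guarantees that we know concern one or two seeds in acyclic networks (Section 2.1). This paper makes the following contributions.

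- We describe the CD model and the classical propagation models by a common object, the *credit chain*, which separates what a user controls from what it does not (Section 3).

- We prove a lower bound of $2^{\Omega(\sqrt{\log(n/k)})}$ on the approximation ratio. It applies to every impartial mechanism if actions may be repeated exponentially often. In the original CD model, it applies to impartial mechanisms that are continuous functions of the distribution of chains (Section 4).

- We give a polynomial-time impartial mechanism with ratio $2^{O(\sqrt{\log(n/k)})}$ for all networks and all $k$. It rests on a stability theorem: at a suitable equilibrium, a user's report changes its own credit by at most a constant factor (Section 5).

## 2. BACKGROUND

Let $V$ be a set of $n$ users and let $1\le k\le n$. Throughout, $\lambda=\log_2(n/k)$. An instance consists of public data and one *report* per user.

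**Credit distribution [10].** The public data are a social graph, which may be complete, and a log of tuples (user, action, time). Each tuple $g$ has a public weight $\omega_g\ge0$. The *standard* weight is $1/\mathcal A_u$, where $u$ is the owner of $g$ and $\mathcal A_u$ is the number of tuples it owns.

For each of its tuples $g$, a user reports direct credits $\gamma_{g',g}\ge0$ of sum at most 1. Here $g'$ ranges over its neighbors' earlier tuples for the same action. Put $\Gamma_S(g)=1$ if the owner of $g$ is in $S$, and $\Gamma_S(g)=\sum_{g'}\gamma_{g',g}\Gamma_S(g')$ otherwise. The spread is
$$\sigma(S)=\sum_g\omega_g\Gamma_S(g).$$
In the *original* CD model, weights are standard and a user performs an action at most once. We speak of *repeated actions* when the second condition is dropped. Users can misreport credit, for instance by following or unfollowing others, but they cannot forge tuples or times.

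**Triggering models [12].** Each user $u$ has a public weight $\omega_u\ge0$, normally 1. It reports a distribution over *triggering sets* of users, which we assume can be sampled in polynomial time. The sets are drawn independently. A user becomes active if it is a seed or a member of its triggering set is active, and $\sigma(S)$ is the expected active weight. The Independent Cascade (IC) and Linear Threshold (LT) models are special cases.

We assume that the total weight is positive, and write $\mathrm{OPT}=\max_{|S|\le k}\sigma(S)$. A *mechanism* maps an instance to a random set $S$ with $|S|\le k$. It is *impartial* if, for every $v$, changing only the report of $v$ leaves $\Pr[v\in S]$ unchanged. This is equivalent to truthfulness when users care only about being selected and may submit any report.

PROBLEM 1 (IMPARTIAL INFLUENCE MAXIMIZATION). *Find an impartial mechanism with the smallest ratio $R$ such that $E[\sigma(S)]\ge \mathrm{OPT}/R$ on all instances with $n$ users and budget $k$.*

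### 2.1 Other Related Work

Impartial selection by in-degree was introduced by Alon *et al.* [1] and Holzman and Moulin [11]. Fischer and Klimm [8] found the optimal ratio for one winner.

The closest work is that of Babichenko *et al.* [2], who select one seed under the LT model with uniform weights. They obtain constant ratios on trees, balanced forests and balanced monotone acyclic graphs, and they evaluate a mechanism for general graphs by simulation. They later obtained a constant ratio on all forests [3].

Zhang *et al.* [14] and Zhao *et al.* [16] treat deterministic reachability in acyclic graphs, with users who can hide edges but not add them. They achieve constant ratios for one or two seeds, where the objective is the sum of the individual spreads. Zhao *et al.* name $k\ge3$ and the size of the *union* of the reached sets as future directions. Theorem 2 covers both, without acyclicity, though with a non-constant ratio. Work on influence maximization from observed cascades, such as [15], takes the data to be honest.

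Several ingredients are borrowed. Credit chains are ordered versions of reverse reachable sets [4]. Evaluating a user on the instance without its report is a device used in [2]. Our equilibrium is a fractional relative of stable lotteries [6], and the factor 2 in Lemma 4 follows Vetta's argument [13]. Selection proportional to a power of a score is studied in [7]. The encoding in Section 4.2 is Chaum's layered encryption [5] with one-time pads.

## 3. CREDIT CHAINS

A *chain* is a nonempty sequence of distinct users. Each instance defines a finite measure $w$ on chains, its *chain measure*.

In the CD model, start a walk of weight $\omega_g$ at each tuple $g$. From a tuple $g$, the walk moves to $g'$ with probability $\gamma_{g',g}$, and it stops with the remaining probability. The chain lists the owners of the visited tuples in order of first appearance.

In a triggering model, start with the list $(u)$, with weight $\omega_u$. Repeatedly take the first unprocessed user on the list, draw its triggering set, and append the unlisted members in a fixed order.

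In both cases the definition of spread gives
$$\sigma(S)=\sum_{c:\ c\cap S\ne\emptyset}w(c).$$

**Truncation.** Let $c^v$ be the prefix of $c$ that ends at $v$, or all of $c$ if $v\notin c$. Let $w^v$ be the image of $w$ under $c\mapsto c^v$.

LEMMA 1. *The measure $w^v$ does not depend on the report of $v$.*

PROOF. Both procedures consult the report of $v$ only after listing $v$. □

**Chain-based mechanisms.** A mechanism is *chain-based* if, for fixed $V$ and $k$, its selection probabilities are a function of $w$. It is *continuous* if this function extends continuously to all nonzero measures on chains. A mechanism that only inspects independent random chains, in a number fixed by $n$ and $k$, has both properties. Ours is of this kind.

## 4. WHY INCENTIVES MATTER

Consider a long line of users with a large audience at each end, where the credit of each audience travels to the opposite end. Any user on the line can halve the spread of all the others by withholding credit. A mechanism therefore cannot give a substantial probability to a user merely because it leads by a factor of 2. We nest this obstacle at about $\sqrt\lambda$ scales.

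THEOREM 1. *For all $n$ and $k$, an impartial mechanism has ratio at least $2^{\sqrt\lambda/3-4}$ in each of the following cases.*

*(a) The model is CD with repeated actions and standard weights, with no bound on the size of the log. The mechanism is arbitrary.*

*(b) The model is CD without repeated actions, or IC, and weights in $\{0,1\}$ are allowed. The mechanism is chain-based.*

*(c) The model is the original CD model. The mechanism is chain-based and continuous.*

### 4.1 A hard distribution

Fix $h\ge1$ and put
$$K=2^h,\qquad \rho=K^4,\qquad N=\sum_{j=0}^h(2\rho)^j.$$
Take $k$ disjoint *communities* of $N$ users each, called *relays*. We identify the nodes of the complete binary tree of depth $h$ with binary strings $I$ of length $|I|\le h$.

A *routing* $\Lambda$ gives each community $K$ *routes*, one for each leaf. A route is a chain of relays of that community. We write $\Lambda^v$ for the routing with every route truncated at $v$. We use two kinds of communities.

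**Trees.** Choose independent lengths $\ell_I$, uniform in $\{1,\dots,\rho^{|I|}\}$. Give each node $I$ its own sequence of $\ell_I$ positions, called its *segment*. The route of a leaf traverses the segment of that leaf and then those of its ancestors, up to the root.

**Lines.** Fix an internal node $I$. Call two length vectors *$I$-equivalent* if they agree outside $\{I0,I1\}$, have the same sum $m=\ell_{I0}+\ell_{I1}$, and have values of $\ell_{I0}$ that are congruent modulo $s=\ell_I$.

For an equivalence class $C$, replace the segments of $I$, $I0$ and $I1$ by positions $z_1,\dots,z_{m+s}$. For each $\ell\in C$, form the *block* $(z_{a+1},\dots,z_{a+s})$, where $a=\ell_{I0}$. These blocks are disjoint. Each remaining position is a block by itself. The routes are as follows.

- A leaf in the subtree of $I0$ traverses its segments strictly below $I0$, then $z_1,\dots,z_{m+s}$, and stops.
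- A leaf in the subtree of $I1$ traverses its segments strictly below $I1$, then the blocks from last to first, each block in increasing order, and stops.
- All other leaves have the same routes as in a tree.

A *line of type $I$* is this structure for a uniformly random class $C$.

Generate the communities independently. For each of the $K-1$ internal nodes $I$, a community is a line of type $I$ with probability $K^{-2}$. Otherwise it is a tree. In either case, its at most $N$ positions are assigned to its relays by a uniformly random injection.

A *blind rule* assigns numbers $q_v(\Lambda)\ge0$ to the relays, for each routing that can be generated. We require that $\sum_vq_v(\Lambda)\le k$ and that $q_v(\Lambda)$ depends only on $v$ and $\Lambda^v$. Its *value* is
$$\mathrm{val}(\Lambda)=\sum_{\text{routes }c}\min\Big\{1,\sum_{v\in c}q_v(\Lambda)\Big\}.$$

LEMMA 2. *Every blind rule has $E[\mathrm{val}(\Lambda)]\le3k$.*

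PROOF. Fix a community, and let $b$ be the expected sum of $q_v$ over its relays. We show that it contributes at most $1+2b$. This suffices, since the numbers $b$ sum to at most $k$.

Fix an internal node $I$. Let $P_I(\ell)$ be the expected sum of $q_v$ over segment $I$, given that the community is a tree with lengths $\ell$. Let $Q(C)$ be the expected sum over the whole community, given that it is the line of type $I$ with class $C$.

Take $\ell\in C$, $a=\ell_{I0}$ and $1\le i\le s$. Compare the tree truncated at position $i$ of segment $I$ with the line truncated at $z_{a+i}$. In both structures:

- routes under $I0$ pass their lower segments, then $a$ positions, then $i$ final positions;
- routes under $I1$ pass their lower segments, then $m-a$ other positions, then the same $i$ final positions;
- the remaining routes are those of the tree.

The two truncated structures are therefore isomorphic. Names are assigned uniformly and the other communities are independent, so the pair $(v,\Lambda^v)$ has the same law in both cases. Summing over $i$ and over the disjoint blocks gives
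$$\sum_{\ell\in C}P_I(\ell)\le Q(C).$$

Put $M=\rho^{|I|+1}$. For each choice of the lengths outside $\{I0,I1\}$, there are $M^2$ length vectors and at most $2Ms\le2M^2/\rho$ classes. A line of type $I$ occurs with probability $K^{-2}$, so the average of $Q(C)$ over all classes is at most $K^2b$. Since all length vectors are equally likely,
$$E_\ell[P_I(\ell)]\le \frac{2K^2b}{\rho}.$$

There are $2^j$ segments of depth $j$, each on $K2^{-j}$ routes. Internal segments of trees thus contribute at most $hK\cdot2K^2b/\rho\le b$, because $2h\le K$. A leaf segment lies on one route, so leaf segments contribute at most $b$. Finally, the community is a line with probability below $1/K$, and it then contributes at most $K$. □

### 4.2 Proof of Theorem 1

The claim is trivial for $\lambda<9$. Otherwise let $h=\lfloor\sqrt\lambda/3\rfloor$. Give each route $W=2N$ new users, its *followers*. The number of users is
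$$kN(1+2K)\le k\,2^{4h^2+2h+3}\le k\,2^{9h^2}\le n.$$
Any remaining users are isolated and carry no weight.

We will realize each routing by instances in which:

- each follower has weight 1, and its chain consists of itself followed by its route;
- nobody gives credit to a follower;
- the relays have total weight at most $kN$.

We will also show that the mechanism's selection probabilities form a blind rule. By the union bound, the expected number of routes that meet $S$ is then at most $E[\mathrm{val}(\Lambda)]$. Lemma 2 gives
$$E[\sigma(S)]\le 3kW+k+kN<4kW. \tag{1}$$
Selecting the root relay of every tree gives $E[\mathrm{OPT}]\ge k(K-1)W$. The ratio is therefore at least $(K-1)/4\ge2^{\sqrt\lambda/3-4}$. It remains to give the realizations. The social graph is complete in all three.

**Case (b).** Followers have weight 1 and relays have weight 0. In the CD model, each route is an action. Its relays perform it in reverse route order, and its followers perform it last. Each user gives credit 1 to its successor on the chain.

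In the IC model, the triggering set of a user deterministically consists of its successors on all chains. Only the last user of a block can have two successors, one in each adjacent block. When the search from a follower processes this user, the successor that is not next on the route has already been listed. The search therefore lists exactly the route, one user at a time.

In both models, emptying the report of a relay $v$ turns the chain measure into $w^v$, which is determined by $\Lambda^v$. An impartial chain-based mechanism thus gives a blind rule.

**Case (c).** Take the log of case (b) with standard weights, and let every relay perform $Z$ further actions alone. As $Z\to\infty$, the chain measure converges to a measure $w_\Lambda$. This is the measure of case (b), plus a unit weight on the chain $(u)$ for every relay $u$.

For each $Z$, truncating the measure at $v$ leaves the selection probability of $v$ unchanged, as in case (b). By continuity the same holds for $w_\Lambda$, so the limiting probabilities form a blind rule. There are finitely many routings, so the strict bound $E[\sigma(S)]<4kW$ in (1) holds for large $Z$.

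**Case (a).** Now the mechanism can read all reports. We use repeated actions to hide, in the report of $v$, the part of each route that comes after $v$.

Number the relays of a community $1,\dots,N$, and create one action for each leaf. For this action, every relay $u$ of the community owns one tuple $[u,o]$ for each string $o$ over $\mathbb Z_{N+1}$ of length between 1 and $N$. Shorter strings have earlier times. Each follower owns one tuple, later than all of these. The log does not depend on the routing.

For each action, relay $u$ draws an independent uniform key $\kappa_u\in\mathbb Z_{N+1}^N$. Strings are added coordinatewise, with the key shortened to the required length. The key determines the report of $u$ as follows. Write $o-\kappa_u=(u',o')$, where $u'$ is the first symbol. Tuple $[u,o]$ gives credit 1 to $[u',o']$ if $u'\notin\{0,u\}$ and $o'$ is nonempty. Otherwise it gives no credit.

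For a route $(u_1,\dots,u_t)$, define strings $o_i$ of length $N+1-i$ by
$$o_t=\kappa_{u_t},\qquad o_i=\kappa_{u_i}+(u_{i+1},o_{i+1})\quad(i<t).$$
The followers give credit 1 to $[u_1,o_1]$. Their credit then travels exactly along the route.

Suppose that $v=u_i$. Given all the other keys, $o_i$ is uniform, since $\kappa_v$ occurs in it once. Moreover, $o_1$ is determined by $o_i$, the other keys and $u_1,\dots,u_i$. Routes that avoid $v$ are part of $\Lambda^v$, and different actions use independent keys. Hence the joint law of all reports other than that of $v$ depends only on $v$ and $\Lambda^v$. By impartiality, the selection probabilities averaged over the keys form a blind rule. □

## 5. IMPARTIAL INFLUENCE MAXIMIZATION

THEOREM 2. *There is a randomized polynomial-time impartial mechanism with ratio at most $2^{12\sqrt\lambda+17}$, for all $n$ and $k$. It applies to the CD model, with or without repeated actions, and to triggering models, with arbitrary nonnegative weights. It is chain-based and continuous.*

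### 5.1 Overview of the method

In this subsection and the next, $w$ is any chain measure of total weight 1.

**Fractional credit.** Let $x\in\mathbb R_{\ge0}^V$ and let $c=(u_1,\dots,u_L)$ be a chain. Let $X$ be the continuous function on $[0,L]$ with $X(0)=0$ and slope $x_{u_i}$ on $[i-1,i]$. Vectors $y$ and $z$ define $Y$ and $Z$ in the same way. Put
$$F(x)=\sum_cw(c)\big(1-e^{-X(L)}\big),\qquad D_v(x)=\sum_{c,\,i:\ u_i=v}w(c)\int_{i-1}^ie^{-X(s)}\,ds.$$
Then
$$\langle D(x),z\rangle=\sum_cw(c)\int_0^Le^{-X}dZ,\qquad \langle D(x),x\rangle=F(x). \tag{2}$$

The function $F$ is increasing and concave, and $F(0)=0$. It is the expected spread when each $u$ is seeded independently with probability $1-e^{-x_u}$. The product $x_vD_v(x)$ is the expected weight of the chains whose *first* seed is $v$. Thus the second identity in (2) is a randomized form of Lemma 1 of [10], which splits the credit of a set among its members.

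We write $F^v$ and $D^v$ for the same quantities computed from $w^v$. Note that $D^v_v=D_v$.

**Equilibrium.** Let $r=\max\{1,\lceil\sqrt\lambda\rceil\}$ and
$$\mathcal X=\Big\{x\ge0:\ \sum_ux_u^{1+1/r}\le k\Big\},\qquad \Phi=\max_{\mathcal X}F.$$
A list $x^1,\dots,x^T\in\mathcal X$ is *$\varepsilon$-stable* for $w$ if
$$\frac1T\sum_t\langle D(x^t),z-x^t\rangle\le\varepsilon\quad\text{for all }z\in\mathcal X.$$
An *equilibrium* is a single point that forms a 0-stable list. We will see that there is one at which $x_v$ is proportional to $D_v(x)^r$.

Truncation at $v$ can change the spreads of many users drastically. The next theorem says that it has only a bounded effect on the equilibrium credit of $v$ itself.

THEOREM 3. *Let $x$ be an equilibrium for $w$, let $y^1,\dots,y^T$ be $\varepsilon$-stable for $w^v$, and let $d_v=\frac1T\sum_tD_v(y^t)$. Then*
$$d_v\le e^2D_v(x)+\varepsilon\qquad\text{and}\qquad D_v(x)\le e^2d_v+\varepsilon.$$

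This suggests the following method.

1. For each $v$, compute a stable list for $w^v$. By Lemma 1, the report of $v$ plays no part.
2. Use the $r$-th power of $d_v$ to estimate $x_v$. By Theorem 3, the error is a factor $2^{O(r)}$.
3. Scale the estimates to fit the budget and round them. This costs a further factor $2^{O(r)}(n/k)^{1/r}$.

Our choice of $r$ balances these losses.

### 5.2 Proof of Theorem 3

We first prove an inequality for a single chain. For $a,b\ge0$, let
$$\Psi(a,b)=e^{-\min(a,b)}\big(|a-b|-1\big)+e^{-\max(a,b)}.$$

LEMMA 3. *We have $\Psi\ge0$. For every chain, all $x,y\ge0$ and all $s\in[0,L]$,*
$$J(s):=\int_0^s\big(e^{-X}-e^{-Y}\big)\,d(X-Y)\le-\Psi(X(s),Y(s)).$$

PROOF. Let $a\le b$. The inequality $e^{-b}\ge e^{-a}(1-(b-a))$ gives $\Psi\ge0$, and
$$\partial_a\Psi=-e^{-a}(b-a)\le e^{-b}-e^{-a},\qquad \partial_b\Psi=e^{-a}-e^{-b}.$$
Both derivatives vanish when $a=b$, so by symmetry $\Psi$ is continuously differentiable. Also by symmetry, $\partial_a\Psi\le e^{-b}-e^{-a}$ and $\partial_b\Psi\le e^{-a}-e^{-b}$ hold everywhere. Since $X$ and $Y$ are nondecreasing, $J(s)+\Psi(X(s),Y(s))$ is nonincreasing. It equals 0 at $s=0$. □

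*Proof of Theorem 3.* For $y\in\mathcal X$, let
$$G(y)=\langle D(x),x-y\rangle+\langle D^v(y),y-x\rangle.$$
The first term is nonnegative because $x$ is an equilibrium. Stability of the list, applied with $z=x$, then gives
$$\frac1T\sum_tG(y^t)\ge-\varepsilon. \tag{3}$$
By (2), $G(y)=\sum_cw(c)G_c$, where
$$G_c=\int_0^Le^{-X}d(X-Y)+\int_0^{L'}e^{-Y}d(Y-X)$$
and $L'$ is the length of $c^v$.

If $v\notin c$, then $G_c=J(L)\le0$ by Lemma 3.

Suppose that $v=u_i$, so that $L'=i$. Take any $s\in[i-1,i]$, and put $a=X(s)$ and $b=Y(s)$. The parts of the two integrals beyond $s$ are at most $e^{-a}$ and $e^{-b}$, respectively. By Lemma 3,
$$G_c\le-\Psi(a,b)+e^{-a}+e^{-b}=e^{-\min(a,b)}\big(2-|a-b|\big).$$
Since $2-|a-b|\le e^{2-|a-b|}-1$, we obtain
$$G_c\le e^2e^{-\max(a,b)}-e^{-\min(a,b)}.$$
The right side is at most $e^2e^{-a}-e^{-b}$, and also at most $e^2e^{-b}-e^{-a}$. Integrating over $s\in[i-1,i]$ and summing over chains gives
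$$G(y)\le e^2D_v(x)-D_v(y),\qquad G(y)\le e^2D_v(y)-D_v(x).$$
Average these over the list and apply (3). □

### 5.3 Algorithm

We need two more properties of stable points.

LEMMA 4. *Let $w$ be a chain measure of total weight 1.*

*(i) There is an equilibrium $x$ with $D_v(x)=\pi x_v^{1/r}$ for all $v$, where $\pi=F(x)/k$.*

*(ii) The average of $F$ over any $\varepsilon$-stable list is at least $(\Phi-\varepsilon)/2$.*

PROOF. (i) The vector $D(x)$ is continuous in $x$ and never zero. Put
$$\pi(x)=\Big(\frac1k\sum_uD_u(x)^{r+1}\Big)^{1/(r+1)},\qquad \beta(x)_u=\Big(\frac{D_u(x)}{\pi(x)}\Big)^r.$$
Then $\beta$ maps $\mathcal X$ continuously into itself. By Hölder's inequality, every $z\in\mathcal X$ satisfies
$$\langle D(x),z\rangle\le k\pi(x)=\langle D(x),\beta(x)\rangle.$$
Brouwer's theorem gives a fixed point of $\beta$. By (2), it has the stated properties.

(ii) On each chain,
$$\int_0^L e^{-X}dZ\ \ge\ \int_0^L e^{-X-Z}d(X+Z)-\int_0^L e^{-X}dX\ \ge\ \big(1-e^{-Z(L)}\big)-\big(1-e^{-X(L)}\big).$$
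Hence $\langle D(x),z-x\rangle\ge F(z)-2F(x)$. Average over the list, with $z$ a maximizer of $F$. □

We also use two published results.

**Online gradient ascent [17].** On a compact convex set of diameter at most $\Delta$, with gain vectors $g^t$ of Euclidean norm at most $H$, projected gradient ascent produces points with $\sum_{t\le T}\langle g^t,z-x^t\rangle=O(\Delta H\sqrt T)$ for every $z$ in the set. The vector $g^t$ may depend on $x^t$. Taking $g^t=D(x^t)$, $\Delta=2k$ and $H=\sqrt n$ gives an $\varepsilon$-stable list in $O(k^2n/\varepsilon^2)$ steps.

**Dependent rounding [9].** Given $p\in[0,1]^V$, one can sample in polynomial time a set $S$ with $|S|\le\lceil\sum_vp_v\rceil$ and $\Pr[v\in S]=p_v$. Moreover, $\Pr[S\cap A=\emptyset]\le\prod_{v\in A}(1-p_v)$ for every $A\subseteq V$.

Set $\varepsilon=1/(100n^2)$, $B=2\cdot92^r$ and $R_0=10\cdot2760^r$.

---

**Algorithm 1** *ImpartialSeeds*

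**Input:** a chain measure $w$ of total weight 1, budget $k$  
**Output:** seed set $S$

1: **for** each $v\in V$ **do**  
2: $\quad$ compute from $w^v$ an $\varepsilon$-stable list $y^1,\dots,y^T$ for $w^v$  
3: $\quad d_v\leftarrow\frac1T\sum_tD^v_v(y^t)$; $\ f_v\leftarrow\frac1T\sum_tF^v(y^t)$  
4: $\quad s_v\leftarrow kd_v/f_v$; $\ p_v\leftarrow\min\{1,s_v^r/B\}$  
5: obtain $S$ from $p$ by dependent rounding

---

LEMMA 5. *Algorithm 1 always selects at most $k$ users, and $E[\sigma(S)]\ge\mathrm{OPT}/R_0$.*

PROOF. Let $x$ and $\pi$ be as in Lemma 4(i). The $k$ users who begin the largest weight of chains cover weight at least $k/n$, so $\mathrm{OPT}\ge k/n$. Indicator vectors of $k$-sets lie in $\mathcal X$, so $\Phi\ge(1-1/e)\mathrm{OPT}$. By Lemma 4(ii),
$$F(x)\ge\Phi/2\ge0.31\,\mathrm{OPT},\qquad \varepsilon\le\frac{\pi}{30n},\qquad \varepsilon\le\frac{\Phi}{20}. \tag{4}$$

**Normalization.** Let $\Phi^v=\max_{\mathcal X}F^v$. We have $F^v\le F\le F^v+\sigma(\{v\})$. The indicator vector of $v$ gives $\Phi^v\ge(1-1/e)\sigma(\{v\})$. Hence $\Phi/2.6\le\Phi^v\le\Phi$.

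Lemma 4(ii), applied to $w^v$, now gives $\Phi/6\le f_v\le\Phi$. Since $\Phi/2\le k\pi\le\Phi$,
$$\frac{d_v}{2\pi}\le s_v\le\frac{6d_v}{\pi}. \tag{5}$$

**Budget.** Theorem 3, (4) and (5) give $s_v\le45x_v^{1/r}+1/n$. Therefore $s_v^r\le46^r(x_v+1/n)$. By Hölder's inequality and $\lambda\le r^2$,
$$\sum_vx_v\le k(n/k)^{1/(r+1)}\le2^rk.$$
Thus $\sum_vp_v\le46^r(2^rk+1)/B\le k$.

**Spread.** Obtain $\bar x$ from $x$ by setting every coordinate below $1/(15n)$ to zero. Then
$$F(x)-F(\bar x)\le\sum_v(x_v-\bar x_v)\,\sigma(\{v\})\le\mathrm{OPT}/15,$$
so $F(\bar x)\ge\mathrm{OPT}/5$ by (4).

If $\bar x_v>0$, then $D_v(x)=\pi x_v^{1/r}\ge\pi/(15n)\ge2\varepsilon$. Theorem 3 gives $d_v\ge D_v(x)/(2e^2)$, and (5) gives $s_v\ge x_v^{1/r}/30$. Hence $s_v^r\ge\bar x_v/30^r$ for every $v$.

We have $1-p_v\le\exp(-s_v^r/B)$. The rounding guarantee and the concavity of $F$ therefore yield
$$E[\sigma(S)]\ge F\Big(\frac{\bar x}{30^rB}\Big)\ge\frac{F(\bar x)}{30^rB}\ge\frac{\mathrm{OPT}}{R_0}.\qquad\square$$

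*Proof of Theorem 2.* Scale the public weights so that $w$ has total weight 1. Draw $M=4R_0^2n^3$ independent chains from $w$, and run Algorithm 1 on their empirical measure $\hat w$. This mechanism is chain-based and continuous.

The number $p_v$ is computed from $\hat w^v$ alone. By Lemma 1, the law of $\hat w^v$ does not depend on the report of $v$. Neither does $\Pr[v\in S]=E[p_v]$, so the mechanism is impartial.

Let $\hat\sigma$ be the empirical spread. Its expected optimum is at least $\mathrm{OPT}$. Hoeffding's lemma and the usual maximal inequality, over all $2^n$ sets, give
$$E\Big[\max_A\big(\hat\sigma(A)-\sigma(A)\big)\Big]\le\sqrt{n/M}=\frac1{2R_0n}\le\frac{\mathrm{OPT}}{2R_0}.$$
By Lemma 5, $E[\sigma(S)]\ge\mathrm{OPT}/(2R_0)$. Finally, $2R_0\le2^{12r+5}\le2^{12\sqrt\lambda+17}$.

Both $M$ and $T$ are polynomial in $n$. The exponentials and the projections onto $\mathcal X$ can be computed to polynomially many bits. We run gradient ascent to accuracy $\varepsilon/2$, and the slack in the numerical constants absorbs the remaining rounding errors. These errors cannot affect impartiality, because the computation of $p_v$ reads only $\hat w^v$. □

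## 6. CONCLUSIONS AND DISCUSSION

We showed that seeds can be chosen impartially, in polynomial time and on any network, at a subpolynomial loss in spread. For credit distribution with repeated actions, the optimal ratio is $2^{\Theta(\sqrt{\log(n/k)})}$ as $n/k$ grows. In the original CD model, the same ratio is optimal among continuous chain-based mechanisms.

The result has four limits.

1. The constants are large, so the upper bound is of asymptotic rather than practical interest.
2. The logs in Theorem 1(a) have exponentially many tuples per relay.
3. The lower bounds do not cover the LT model. Nor do they rule out a better ratio in the IC or original CD models for mechanisms outside the stated classes.
4. Impartiality protects against one user misreporting credit. It does not address coalitions or forged timestamps.
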